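# Renormalised steepest descent draws the Rauzy gasket on a logarithmic scale

Claude

*Autonomous unpublished manuscript*

**Abstract** For a positive definite quadratic with $d\ge3$ distinct eigenvalues, renormalised steepest descent tends to a two-point cycle, which fixes its asymptotic rate. Pronzato, Wynn and Zhigljavsky reported from experiments that the basin of a cycle is fractal, and asked how the rate depends on the starting point. We show that the basin of every stable cycle has integer Hausdorff dimension, and that a fractal appears on a logarithmic scale. Near an eigenvector the method applies the fully subtractive continued-fraction algorithm to the logarithms of the components of the gradient. For $d=4$ and every spectrum, the basins of the fastest stable cycles have logarithmic limit sets bounded, up to countably many segments, by four copies of the Rauzy gasket. For $d\ge5$ the boundary contains the product of the gasket with a cube. We also consider random starting points whose logarithms have a density dilated to infinity. For $d=3$ the rate has a limit law which does not depend on that density. For $d=4$ this independence fails near every point of the gasket.

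**Key words** Basins of attraction; continued fractions; Rauzy gasket; rate of convergence; renormalisation; steepest descent.

**AMS math. subject class.** 90C25, 65F10, 28A80, 11J70.

## 1 Introduction: are the basins fractal?

Let $f(x)=\frac12(x-x^*)^TA(x-x^*)$, with $A$ positive definite. Steepest descent with exact line search is

$$x^{(k+1)}=x^{(k)}-\frac{(g^{(k)})^Tg^{(k)}}{(g^{(k)})^TAg^{(k)}}\,g^{(k)},\qquad g^{(k)}=\nabla f(x^{(k)}).$$

Let $\lambda_1<\dots<\lambda_d$, $d\ge3$, be the distinct eigenvalues of $A$, and let $z_i^{(k)}$ be the fraction of $\|g^{(k)}\|^2$ carried by the $i$-th eigenspace. The vector of these weights belongs to the probability simplex $S$, whose interior we denote by $S^\circ$. It evolves by $z^{(k+1)}=\psi(z^{(k)})$, where

$$\psi(z)_i=\frac{z_i(\lambda_i-\mu(z))^2}{D(z)},\qquad \mu(z)=\sum_i\lambda_iz_i,\qquad D(z)=\sum_i(\lambda_i-\mu(z))^2z_i. \tag{1}$$

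The variances $D_k=D(z^{(k)})$ never decrease, because (see [1, 12])

$$D(\psi z)-D(z)=D(z)^{-2}\sum_{i<j<l}z_iz_jz_l(\lambda_j-\lambda_i)^2(\lambda_l-\lambda_j)^2(\lambda_l-\lambda_i)^2 . \tag{2}$$

Akaike's theorem [1], proved again in [12], describes the limit. If $z_1z_d>0$, the orbit of $z$ tends to a cycle which puts the weights $(p,1-p)$ and $(1-p,p)$ alternately on $(\lambda_1,\lambda_d)$, for some $p=p(z)\in(0,\frac12]$. Then $D_k$ increases to $\bar D(p)=p(1-p)(\lambda_d-\lambda_1)^2$, and $f$ decreases at the asymptotic rate

$$R(p)=\frac{\bar D(p)}{\bar D(p)+\lambda_1\lambda_d}.$$

Smaller $p$ means faster convergence, and $p=\frac12$ gives the Kantorovich bound. Let $i^*$ maximise $(\lambda_i-\lambda_1)(\lambda_d-\lambda_i)$, call the maximum $2D_*$, and define $p_*<\frac12$ by $\bar D(p_*)=D_*$. The cycles with $p>p_*$ are stable and those with $p<p_*$ are unstable [12]. We reserve the word *stable* for $p>p_*$.

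Pronzato, Wynn and Zhigljavsky [12] plotted the basins

$$B_p=\{z\in S^\circ: p(z)=p\},$$

described them as fractal, and left open how the rate depends on the starting point. They also found numerically that the distribution of $p$ is insensitive to that of the starting point for $d=3$, but not for $d>3$. Attraction and stability were later extended to other gradient methods and to Hilbert spaces [13]. Yu [14] showed that the iteration is locally invertible almost everywhere, and studied the essential best and the average rate. We know of no earlier theorem identifying a fractal in the basins.

We show in Section 3 that a stable basin has the Hausdorff dimension of a hypersurface, and that for $d=3$ the rate is analytic on $S^\circ$. The fractal is found by looking at orders of magnitude. Suppose that the weights of the starting point are $e^{-L\xi_i+o(L)}$, with $L\to\infty$, and ask which exponents $\xi$ are compatible with a given rate.

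In Section 2 we show that steepest descent acts on $\xi$ by Euclid's algorithm when $d=3$, and by the fully subtractive algorithm in general. The main result is Theorem 3 in Section 4. For $d=4$ and $p$ slightly above $p_*$, the set of compatible exponents is bounded by Rauzy gaskets, up to countably many segments. For $d\ge5$ we obtain a lower bound on the dimension of its boundary. Section 5 treats random exponents, and the gain made before the zigzag begins.

Studying gradient methods through the dominant terms of their recurrences is an idea used by Dai and Fletcher [5]. Logarithmic limit sets go back to Bergman [4]. The fully subtractive algorithm is studied in [9, 10], and its relation with the Rauzy gasket is due to Arnoux and Starosta [2].

Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on the spectrum. For instance, $D(z)\asymp1-\max_iz_i$.

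## 2 Subtraction theorem

For $z\in S^\circ$, call the index of the largest weight the *leading* index, and define the *depths*

$$\ell_i(z)=\log\frac{\max_jz_j}{z_i}.$$

The map $\ell$ identifies $S^\circ$ with the cone $\mathcal X=\{\xi\in\mathbb R^d:\min_i\xi_i=0\}$. *Volume* means Lebesgue measure on the $d$ faces of $\mathcal X$. When speaking of boundaries and dimensions, we identify a cone in $\mathcal X$ with its section by $\sum\xi_i=1$. The section of $\mathcal X$ is a polyhedral sphere of dimension $d-2$.

A sequence of points $z$, with scales $L\to\infty$, has *exponent* $\xi$ if $\ell(z)/L\to\xi$. We omit the index of such sequences.

Let $m(\xi)$ be the second smallest coordinate of $\xi$. If $\xi_j=0$, put

$$(T\xi)_j=m(\xi),\qquad (T\xi)_l=\xi_l-m(\xi)\quad(l\ne j).$$

Thus the smallest of the $d-1$ remaining coordinates is kept and is subtracted from the others. This is the fully subtractive algorithm. The map $T:\mathcal X\to\mathcal X$ is continuous. Its inverse branches preserve volume and are given by

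$$(U_j\xi)_j=0,\qquad (U_j\xi)_l=\xi_l+\xi_j\quad(l\neq j),$$

where $\xi$ has a zero at some index other than $j$.

Call $\xi$ *irrational* if it has one zero and its other coordinates are linearly independent over $\mathbb Q$. This property is preserved by $T$. Each step lowers $\sum\xi_i$ by $(d-2)m(\xi)$. Hence $\sum_km(T^k\xi)<\infty$, and $T^k\xi$ has a limit $T^\infty\xi$ with at least two zeros. For irrational $\xi$ the limit has at least three zeros, since otherwise $m(T^k\xi)$ would eventually be a positive constant.

**Theorem 1**

*(a) Every $z\in S^\circ$ has exactly $d-1$ preimages under $\psi$, one with mean in each interval $(\lambda_i,\lambda_{i+1})$. Their variances add up to $D(z)$. Each inverse branch is analytic and preserves volume.*

*(b) There is $\delta_0>0$ with the following properties. If $z\in S^\circ$ has leading index $i$ and $D(z)\le\delta_0$, its preimages can be labelled $\chi_j(z)$, $j\ne i$, so that $\chi_j(z)$ has leading index $j$ and*

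$$\ell(\chi_jz)=U_j\ell(z)+O(1),\qquad D(\chi_jz)\asymp z_j. \tag{3}$$

*Moreover, if $\tilde z\in S^\circ$ and $D(\psi\tilde z)\le\delta_0$, then $\psi\tilde z\in S^\circ$.*

*(c) If a sequence has an irrational exponent $\xi$, its image under $\psi$ has exponent $T\xi$.*

**Proof.**

**(a).** Put $F(t)=\sum_iz_i/(t-\lambda_i)$. A preimage $\tilde z$ with mean $t$ satisfies

$$\tilde z_i=\frac{D(\tilde z)\,z_i}{(\lambda_i-t)^2}, \tag{4}$$

and $\sum_i\tilde z_i(\lambda_i-t)=0$ gives $F(t)=0$. Conversely, each zero $t$ of $F$ gives a preimage through (4), with $D(\tilde z)=-1/F'(t)$. There is exactly one zero $t_j$ in each spectral gap. It is simple, so it depends analytically on $z$. If $\tilde z^j$ is the corresponding preimage, then

$$\frac1{F(t)}=t-\mu(z)-\sum_j\frac{D(\tilde z^j)}{t-t_j}.$$

At infinity the left side is $t-\mu(z)-D(z)/t+O(t^{-2})$. Hence $\sum_jD(\tilde z^j)=D(z)$.

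In terms of the logarithms $v_i$ of unnormalised weights, (1) reads $v_i\mapsto v_i+2\log|\lambda_i-\mu|$, and $\partial\mu/\partial v_i=z_i(\lambda_i-\mu)$. The Jacobian matrix is a rank-one perturbation of the identity, with determinant

$$1+\sum_i\frac{2z_i(\lambda_i-\mu)}{\mu-\lambda_i}=-1 .$$

The map commutes with adding a constant to all the $v_i$. It therefore preserves volume locally on the quotient by these translations, which is $\mathcal X$.

**(b).** Let $j\neq i$, and let $t$ range over the interval centred at $\lambda_j$ whose radius is one third of the smallest spectral gap. Write $F(t)=z_j/(t-\lambda_j)+F_j(t)$. For small $\delta_0$ the function $F_j(t)=1/(t-\lambda_i)+O(\delta_0)$ is bounded away from zero and infinity. So $z_j+(t-\lambda_j)F_j(t)$ changes sign, at a point with $|t-\lambda_j|\asymp z_j$.

This accounts for all $d-1$ zeros of $F$. By (4), $\tilde z_l/\tilde z_j\asymp z_lz_j$ for $l\ne j$, which gives (3).

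If $\tilde z\in S^\circ$ and $z=\psi\tilde z$ has $z_j=0$, then $\mu(\tilde z)=\lambda_j$ and $F_j(\lambda_j)=0$. This is impossible when $D(z)\le\delta_0$.

**(c).** Let $\xi_j=0$ and $\xi_i=m(\xi)$. All weights other than $z_j,z_i$ are $o(z_i)$, so $|\mu-\lambda_j|\asymp z_i$. Up to bounded factors, the new weights are proportional to $z_i^2$ at $j$ and to $z_l$ at $l\ne j$. ■

**Remark 1** Along a sequence as in (c), the $k$-th step length tends to $1/\lambda_j$, where $j$ is the position of the zero of $T^k\xi$. For $d=3$ the step lengths therefore encode the continued fraction of the ratio of the two nonzero exponents.

We call iterated preimages *ancestors*. By (a), the region $D\le\delta_0$ contains all ancestors of its points, so (3) can be iterated. We fix $\delta_0$ small enough for the next lemma.

**Lemma 1** *Let a sequence have an exponent with at least three zeros, and let $k_0$ be the first index with $D_{k_0}>\delta_0$. Then*

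$$k_0=o(L),\qquad\sum_{k<k_0}\log\frac1{D_k}=o(L),\qquad\max_{k<k_0}\|\ell(z^{(k)})-\ell(z^{(0)})\|=o(L).$$

**Proof.** Let $Z$ be the set of zeros. For $k+1<k_0$ we have $z^{(k)}=\chi_j(z^{(k+1)})$, where $j$ is the leading index at time $k$. Put $m_k=\ell_j(z^{(k+1)})$. By (3), $m_k=\log(1/D_k)+O(1)$, which is large when $\delta_0$ is small.

The step raises the $j$-th depth by $m_k$ and lowers the others by $m_k+O(1)$. If $j\in Z$, it lowers $\sum_{i\in Z}\ell_i$ by at least $m_k/2$. This sum is initially $o(L)$. So, as long as the leading indices lie in $Z$, we have $\sum m_k=o(L)$ and all depths move by $o(L)$. The next leading index then lies in $Z$ too, and the estimates follow by induction. For the last term use $D_{k_0-1}\ge c\exp(-\sum_{i\in Z}\ell_i(z^{(k_0-1)}))$. ■

For a set $Z$ of three indices define the open sets

$$H_Z=\Big\{\xi\in\mathcal X:\ \xi_l>\sum_{i\in Z}\xi_i\ \text{ for all } l\notin Z\Big\},\qquad \Omega_Z=\bigcup_{k\ge0}T^{-k}H_Z .$$

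For $\xi\in H_Z$, let $s(\xi)$ have coordinates $0$ on $Z$ and $\xi_l-\sum_{i\in Z}\xi_i$ off $Z$. The map $T$ sends $H_Z$ into itself, conserves $s$, and performs Euclid's subtractive algorithm on the coordinates in $Z$. For irrational $\xi\in H_Z$ we have $T^\infty\xi=s(\xi)$.

When $d=3$, $H_Z=\mathcal X$. When $d=4$ we write $H_j,\Omega_j$ if $Z$ omits $j$, and put

$$G=\mathcal X\setminus(\Omega_1\cup\Omega_2\cup\Omega_3\cup\Omega_4).$$

On the triangle $y_1+y_2+y_3=1$, $y\ge0$, consider the map $y\mapsto(1,y_2,y_3)/(2-y_1)$ and the two maps obtained from it by permuting coordinates. Their compositions of length $n$ give $3^n$ triangles of level $n$. The *Rauzy gasket* $\mathcal R$ is the set of points covered at every level [2].

The derivative of the map above has norm at most $1/(2-y_1)$ for the maximum norm. Each of the three maps thus strictly reduces distances, and by compactness the diameters of the level-$n$ triangles tend uniformly to zero. The Hausdorff dimension of $\mathcal R$ is less than $2$ by [3], and [7, 11] give

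$$1.19<\dim_H\mathcal R<1.75 .$$

The next lemma is the observation of [2], with the labels of the eigenvalues added.

**Lemma 2** *For $d=4$, the set $G$ consists of four affine copies of $\mathcal R$, one in each face of $\mathcal X$. The four sets $\Omega_j$ are disjoint, and each has boundary $G$.*

**Proof.** Put $y_l=\sum_i\xi_i-2\xi_l$, so that $H_l=\{y_l<0\}$. These sets are disjoint and forward invariant, so the $\Omega_l$ are disjoint and their boundaries lie in $G$.

On the face $\xi_i=0$ we have $y_i=\sum_{l\ne i}y_l$. The complement of the $H_l$ in this face is a triangle $\Delta_i$ with barycentric coordinates $(y_l)_{l\ne i}$. The map $U_i$ leaves these three linear forms unchanged. As a map from $\Delta_j$ to $\Delta_i$, $j\ne i$, it therefore replaces one barycentric coordinate by the sum of all three, which is one of the Rauzy maps. By induction, the points of the face which avoid the $H_l$ for $n$ steps form the level-$n$ triangles of $\Delta_i$. This proves the first assertion.

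Each level-$n$ triangle is mapped by $T^n$ onto some $\Delta_j$. The centre of $\Delta_j$ is mapped by $T$ into $H_j$, and $\Delta_j\supset U_j\Delta_l$ for $l\ne j$. So every triangle of every level meets all four sets $\Omega_l$. Since the triangles shrink, each $\Omega_l$ accumulates at every point of $G$. ■

## 3 Basins at the ordinary scale

We need two local formulas. Two steps multiply $z_i$ by

$$\kappa_i(z)=\frac{(\lambda_i-\mu(z))^2(\lambda_i-\mu(\psi z))^2}{D(z)D(\psi z)} .$$

If $z$ is carried by two indices $j,l$, then $(t-\mu(z))(t-\mu(\psi z))=D(z)+(t-\lambda_j)(t-\lambda_l)$. Hence, if $D(z)\ge\delta>0$ and $w=1-z_j-z_l$ is small,

$$\kappa_i(z)=\Big(1-\frac{(\lambda_i-\lambda_j)(\lambda_l-\lambda_i)}{D(z)}\Big)^2+O(w),\qquad D(\psi z)-D(z)\ge cw. \tag{5}$$

The inequality comes from (2), and the constants depend on $\delta$.

Next let $i<j<l$ and let $\eta$ be small. Suppose that $|\mu(z)-\lambda_j|$ and the total weight outside $\{i,j,l\}$ are both at most $\eta D(z)$. Then

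$$D(\psi z)=(\lambda_j-\lambda_i)(\lambda_l-\lambda_j)+O(\eta). \tag{6}$$

Indeed, $z'=\psi z$ has weight $O(\eta)$ outside $\{i,l\}$. Dividing $\sum_nz_n(\lambda_n-\mu)=0$ by $D(z)$ gives $z'_i/(\lambda_j-\lambda_i)=z'_l/(\lambda_l-\lambda_j)+O(\eta)$. These two facts determine $z'$ up to $O(\eta)$ and yield (6).

**Theorem 2** *Every basin $B_p$ lies in a countable union of analytic hypersurfaces of $S^\circ$. If $p>p_*$, then $\dim_HB_p=d-2$. If $d=3$, then $p(z)>p_*$ for every $z\in S^\circ$, and the rate $R(p(z))$ is analytic on $S^\circ$.*

**Proof.**

**(i).** Near a point of a stable cycle use the coordinates $z_1$ and $u=(z_2,\dots,z_{d-1})$. The rational map $\psi^2$ changes $z_1$ by $O(\|u\|)$ and multiplies the coordinates of $u$ by the $\kappa_i$. By (5), their moduli are bounded by a constant less than $1$ on a complex neighbourhood of the point.

The iterates therefore converge uniformly on a smaller neighbourhood, and the limit of $z_1$ is an analytic function $P=z_1+O(\|u\|)$. There $p=\min(P,1-P)$, and each level set of $P$ is an analytic graph over $u$. In particular $B_p$ contains a piece of hypersurface when $p>p_*$. It also follows that $p(\cdot)$ is continuous, and the rate analytic, near any point of $S$ attracted to a stable cycle.

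**(ii).** Let $N$ be the set of $z\in S^\circ$ whose orbit meets a hyperplane $\mu=\lambda_i$. By Theorem 1(a), it is a countable union of analytic hypersurfaces. Other orbits stay in $S^\circ$. For $p>p_*$, the set $B_p\setminus N$ is covered by the images of the graphs in (i) under inverse branches.

Suppose that $z\notin N$ and $p(z)\le p_*$. Then $D_k\le D_*$ for all $k$. Apply (5) to the pair $\{1,d\}$. It gives $\sum_kw_k<\infty$ and $\kappa_{i^*}(z^{(k)})\ge1-Cw_k$ for large $k$. So the positive numbers $z_{i^*}^{(2k)}$ do not tend to zero, contradicting Akaike's theorem. Thus $B_p\subset N$ for $p\le p_*$.

**(iii).** If $d=3$ and $\mu(z)=\lambda_2$, then (6) gives $D(\psi z)=2D_*$. So the points of $N$ are also attracted to stable cycles, and (i) applies everywhere on $S^\circ$. ■

The pictures in [12], drawn for $d=3$, thus show level sets of an analytic function.

## 4 Basins at the logarithmic scale

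**Definition 1** *The logarithmic limit set $\mathcal L_p$ is the set of exponents of sequences in $B_p$.*

This is a closed cone in $\mathcal X$. It is unchanged if the weights are computed from $x-x^*$ instead of the gradient, since this alters the depths by a bounded amount.

**Theorem 3** *Let $p_*<p\le\frac12$.*

*(a) If $d=3$, then $\mathcal L_p=\mathcal X$.*

*(b) If $d=4$, then $\mathcal L_p\supset G\cup\Omega_2\cup\Omega_3$. Each of $\Omega_1,\Omega_4$ either is contained in $\mathcal L_p$ or shares no irrational point with it. Consequently, either $\mathcal L_p=\mathcal X$, or the boundary $\partial\mathcal L_p$ is the union of $G$ and a subset of countably many segments. In the second case*

$$\dim_H\partial\mathcal L_p=\dim_H\mathcal R\in(1.19,\,1.75).$$

*(c) For every spectrum with $d\ge4$ there is $p_0>p_*$ such that the following holds for $p_*<p<p_0$. If $d=4$, the second case of (b) occurs. If $d\ge5$, then $\partial\mathcal L_p$ contains a bi-Lipschitz copy of $\mathcal R\times[0,1]^{d-4}$, and*

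$$\dim_H\partial\mathcal L_p\ge d-4+\dim_H\mathcal R>d-3.$$

**Proof.** The proof has four parts. In **(i)** we generate exponents by taking ancestors. In **(ii)** we show that every stable cycle is reached from $\Omega_Z$ when $Z$ contains $1$ and $d$. In **(iii)** we show that the late arrival of an extreme eigenvalue can rule out the fastest cycles. Part **(iv)** combines these facts.

**(i).** *Let $\zeta$ vanish exactly on a triple $Z$, and be the exponent of a sequence in $B_p$ with $D\to0$. Then $\mathcal L_p$ contains every $\xi\in H_Z$ with $s(\xi)=\zeta$.*

Since $\mathcal L_p$ is closed, we may assume that $\xi$ has two positive coordinates in $Z$, with a rational ratio. Euclid's algorithm then terminates. For a suitable labelling $Z=\{i,j,l\}$ and some $t>0$, it reaches the vector $\xi'$ with

$$\xi'_i=\xi'_j=0,\qquad \xi'_n=\zeta_n+t\quad(n\ne i,j).$$

Moreover $\xi=U_{j_1}\cdots U_{j_r}\xi'$, where consecutive indices differ and $j_r=l$. By (3), it is enough to find a sequence in $B_p$ with exponent $\xi'$ and $D\to0$.

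Apply $\chi_i$ and $\chi_j$ alternately to the given sequence, beginning with an index which is not leading. Let $m_k$ be the depth of the index chosen at step $k$. By (3), $m_0$ and $m_1$ are $o(L)$, and $m_{k+1}=m_k+O(1)$ afterwards. Step $k$ adds $m_k+O(1)$ to every depth other than the $i$-th and $j$-th.

Since $D$ decreases along ancestors, $\min_km_k\to\infty$. Stop when $\sum m_k$ first exceeds $tL$. This takes $o(L)$ steps, so all the $m_k$ and the accumulated errors are $o(L)$. The resulting ancestors have exponent $\xi'$, as required.

Note also that $H_Z\subset\mathcal L_p$ implies $\Omega_Z\subset\mathcal L_p$. Indeed, irrational exponents can be pulled back by (3), and they are dense in $\Omega_Z$.

**(ii).** *If $Z=\{1,b,d\}$ with $1<b<d$, then $\Omega_Z\subset\mathcal L_p$.*

The graph $P=p$ from the proof of Theorem 2 meets the open face of $S$ carried by $Z$. Apply Theorem 1(a) within this face. At each step one of the two preimages has at most half the variance. We thus find points $z^\circ$ of the open face, with $D(z^\circ)$ arbitrarily small, such that $P(\psi^kz^\circ)=p$ for some $k$.

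The function $P\circ\psi^k$ is analytic near $z^\circ$ and has a nonzero derivative along the face. By the implicit function theorem, $B_p$ contains points near $z^\circ$ with any prescribed small positive weights off $Z$. A diagonal choice shows that every $\zeta$ vanishing exactly on $Z$ satisfies the hypothesis of (i). This proves (ii), and also (a).

**(iii).** Reflecting the spectrum about its midpoint leaves $\psi$, $D$ and $p$ unchanged, apart from the order of the indices. For $d\ge4$ we may therefore assume that $a=i^*<b<d$ for some $b$. Put $Z=\{a,b,d\}$. We prove the following.

*There are $M\ge1$ and $p_0>p_*$ with this property. Suppose that a sequence has an exponent $\zeta$ with $\zeta=0$ on $Z$, $\zeta_1>0$, and $\zeta_l\ge M\zeta_1$ for all other $l$. Then $p(z)>p_0$ eventually.*

Normalise $\zeta_1=1$ and take $k_0$ from Lemma 1. While the weight outside $Z$ is $o(D)$, we have

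$$\mu-\lambda_a\ge cD,\qquad \lambda_d-\mu\ge cD,\qquad\mu-\lambda_1\ge c. \tag{7}$$

By Lemma 1, (1) and (7), at time $k_0$ the weights $z_a,z_d$ are at least $e^{-o(L)}$, and $z_l\le e^{-L\zeta_l+o(L)}$ for $l\notin Z$. From then on $D>\delta_0$, so no weight grows by more than a fixed factor $e^{C_1}$ per step. Put $t=1/(4C_1)$. The weight outside $Z$ stays exponentially small during the window $k_0\le k\le k_0+2tL$. We sample the orbit at the times $k_0,k_0+2,\dots$

*The orbit approaches the edge $\{a,d\}$.* The increments (2) have a bounded sum. So at all but $o(L)$ sampled times in the window, the orbit is within $o(1)$ of a vector carried by two indices of $Z$. By (5), $\log(\kappa_a\kappa_d)$ is then $o(1)$ if the pair is $\{a,d\}$, and at least $c$ otherwise. At the remaining times it is at least $-C$, by (7).

The sum of these logarithms telescopes, and is at most $-\log(z^{(k_0)}_az^{(k_0)}_d)=o(L)$. Hence $w=1-z_a-z_d$ is $o(1)$ at all but $o(L)$ sampled times.

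*The variance reaches the stability threshold of $\lambda_b$.* Put $y=(\lambda_b-\lambda_a)(\lambda_d-\lambda_b)$. Suppose that, along a subsequence, $D_k\le y/2-\delta$ throughout the first half of the window, with $\delta>0$ fixed. By (6) there is a fixed $\eta>0$ such that $|\mu-\lambda_b|\ge\eta D$ at each step leading to one of these times.

Hence $z_b^{(k_0)}\ge e^{-o(L)}$, and $\kappa_b$ is bounded below. By (5), $\kappa_b\ge1+c\delta$ at all but $o(L)$ sampled times of this half. Then $z_b$ would exceed $1$, which is impossible. So there is a sampled time $k_1$ in the second half with

$$w_{k_1}\to0,\qquad D_{k_1}\ge y/2-o(1). \tag{8}$$

*The weight of $\lambda_1$ arrives alone.* Fix a small $\eta_0>0$, and let $k_2$ be the first sampled time after $k_1$ with $w>\eta_0$. Until then $\kappa_1\ge1+c$, by (5). Also $z_1^{(k_1)}\ge e^{-CL}$, by (7). Hence $k_2\le C_2L$, with $C_2$ independent of $M$. Choose $M>\max(1,C_1C_2)$. Then the weights outside $Z\cup\{1\}$ still tend to zero at time $k_2$.

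We claim that $z_b^{(k_2)}\to0$ too. At the sampled times in $[k_1,k_2)$, (5) and (8) give

$$\sum w_k\le C,\qquad \kappa_b\le1+o(1)+Cw_k .$$

Also $k_2-k_1\to\infty$, because $w_{k_1}\to0$ and the growth per step is bounded. Fix $n$. At one of the last $n$ sampled times before $k_2$ we have $z_b\le w\le C/n$. From there to $k_2$, the weight $z_b$ grows by a factor at most $C+o(1)$, with $C$ independent of $n$. Letting $n\to\infty$ proves the claim.

At time $k_2$ we have $\eta_0<w\le e^{2C_1}\eta_0$ and $D>\delta_0$. For $\eta_0$ small, all accumulation points of $z^{(k_2)}$ therefore lie in a fixed compact subset $\mathcal K$ of the open face $\{1,i^*,d\}$.

These three eigenvalues have the same $D_*$ as the whole spectrum. By Theorem 2 for three eigenvalues, the increasing open sets $\{D\circ\psi^n>D_*\}$ cover $\mathcal K$. So one of them does, and $D\circ\psi^n\ge D_*+c$ on a neighbourhood of $\mathcal K$. Since $D_k$ never decreases, (iii) follows.

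**(iv).** By Theorem 1(c) and closedness,

$$\xi\in\mathcal L_p\ \text{ irrational}\quad\Longrightarrow\quad T^\infty\xi\in\mathcal L_p. \tag{9}$$

Let $d=4$. By (ii) and Lemma 2, $\mathcal L_p$ contains $\Omega_2$, $\Omega_3$ and $G$. Suppose that it contains an irrational point of $\Omega_1$. By (9), some sequence in $B_p$ has exponent $(1,0,0,0)$.

Of the two preimages with mean $t\in(\lambda_2,\lambda_4)$, one has at most half the variance. If $\lambda_l$ is the eigenvalue nearest to $t$, then $l\ne1$, and $F(t)=0$ gives $|t-\lambda_l|\ge cz_l=e^{-o(L)}$. By (4), passing to this preimage does not change the exponent. Repeating this a slowly increasing number of times, we obtain $D\to0$. Part (i) now gives $\Omega_1\subset\mathcal L_p$. The same argument applies to $\Omega_4$.

If one of these two sets is not contained in $\mathcal L_p$, its irrational points lie outside $\mathcal L_p$ and accumulate at every point of $G$. So $G\subset\partial\mathcal L_p$. Any other boundary point lies in an $\Omega_j$ not contained in $\mathcal L_p$, and so is not irrational. Such points lie on countably many segments. This proves (b). By (iii) and (9), this case occurs when $p<p_0$.

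Now let $d\ge5$ and $p<p_0$. Put $Q=\{1,a,b,d\}$ and

$$W=\Big\{\xi\in\mathcal X:\ \xi_l>M\sum_{i\in Q}\xi_i>0\ \text{ for all }l\notin Q\Big\}.$$

The map $T$ sends $W$ into itself, and acts on the restriction $\xi_Q$ as the map for four eigenvalues. Let $\xi\in W$. If $\xi_Q$ lies in the set $\Omega_b$ of that map, then $\xi\in\Omega_{\{1,a,d\}}\subset\mathcal L_p$. If $\xi_Q\in\Omega_1$ and $\xi$ is irrational, then $T^\infty\xi$ satisfies the hypothesis of (iii), so $\xi\notin\mathcal L_p$ by (9).

By Lemma 2, $\partial\mathcal L_p$ contains all $\xi\in W$ with $\xi_Q\in G$. With the normalisation $\sum_Q\xi_i=1$, this set is $G\times(M,\infty)^{d-4}$. This proves (c). ■

**Remark 2** The set $G$ does not depend on the spectrum. The number $p_0$ does, and the proof does not give it explicitly. We do not claim that $\mathcal L_p\neq\mathcal X$ for every stable $p$.

## 5 Rate of convergence

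Theorem 3 says which rates are possible. We now ask how likely they are. Let $\Xi$ be a random point of $\mathcal X$ with a density, and start the algorithm from the point $z^L$ with $\ell(z^L)=L\,\Xi$.

**Theorem 4**

*(a) Let $Z=\{1,i^*,d\}$, and suppose that $\Xi\in\Omega_Z$ almost surely, which is no restriction when $d=3$. As $L\to\infty$, $p(z^L)$ converges in law. The limit $\nu$ depends only on $\lambda_1,\lambda_{i^*},\lambda_d$, and its support is $[p_*,\frac12]$.*

*(b) Let $d=4$, and take $p_0$ from part (iii) of the proof of Theorem 3. Every neighbourhood of a point of $G$ contains two nonempty open sets with the following properties. If $\Xi$ is carried by the first, then $\liminf\Pr\{p(z^L)<p_0\}>0$. If it is carried by the second, then $\Pr\{p(z^L)<p_0\}\to0$.*

We use a known equidistribution theorem [6, 8], applied to the principal congruence subgroup of level 2. Write $u,u'$ for the columns of $V\in SL_2(\mathbb Z)$, and put $t=u^Tu'/\|u\|^2$, so that $u'=tu+O(1/\|u\|)$. If $h$ is continuous with compact support in $(\mathbb R^2\setminus\{0\})\times\mathbb R$, then

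$$L^{-2}\sum_{V\equiv I\ (\mathrm{mod}\ 2)}h(u/L,t)\longrightarrow\frac1{\pi^2}\iint h(u,t)\,du\,dt . \tag{10}$$

Left multiplication by a fixed element of $SL_2(\mathbb Z)$ preserves $du$ and changes $t$ by $O(\|u\|^{-2})$. So (10) holds for each of the six classes modulo 2.

**Proof.** We first reduce (a) to $H_Z$, then code the ancestors by matrices and count them.

**(i).** If $\Xi$ has a continuous density $\varphi$, then by Theorem 1 the density of $\ell(\psi z^L)/L$ tends almost everywhere to $\sum_{j:\,\xi_j>0}\varphi(U_j\xi)$. This is the density of $T\Xi$. By Scheffé's lemma the convergence holds in total variation, and by approximation it holds for every density.

Now $p$ is invariant under $\psi$, and $\Pr\{T^k\Xi\in H_Z\}\to1$. We may therefore assume that $\varphi$ is continuous, with compact support in the part of $H_Z$ where only one coordinate vanishes. We write it as $\varphi(\xi_Z,s(\xi))$. Constants may now depend on this support.

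**(ii).** Fix a large $K$. Let $\ell(z)\in H_Z$, and suppose that its restriction $v$ to $Z$ has nonzero coordinates $v_1,v_2>K$. Consider the ancestors of $z$ obtained with the branches $\chi_j$, $j\in Z$. Since $D$ decreases, all their nonleading depths exceed $K-C$.

Keep the two nonleading indices of $Z$ in two slots. A branch exchanges the leading index with the index in one slot. Up to $O(1)$, it multiplies the vector of the two depths by

$$\begin{pmatrix}1&0\\1&1\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

These matrices freely generate the monoid of nonnegative matrices in $SL_2(\mathbb Z)$, so each such matrix $V$ codes one ancestor. Modulo 2 they are two distinct transpositions in $SL_2(\mathbb Z/2)\cong\mathfrak S_3$. The six classes of $V$ therefore correspond to the six arrangements of the indices.

We claim that the two depths of this ancestor are the coordinates of $V(v_1,v_2)^T$, each multiplied by $1+O(1/K)$. Consider a maximal run of steps using the same slot, and let $m$ be the depth in that slot when the run begins. After $r\ge1$ steps, all other nonleading depths exceed the one in the slot by at least $r(K-C)$. By Theorem 1(a) and (3), the next step multiplies $D$ by $1-O(e^{-r(K-C)})$.

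So the depth in the slot, which is $\log(1/D)+O(1)$ after the first step, remains $m+O(1)$ during the whole run. The run thus makes a relative error $O(1/m)$ in each coordinate. For successive runs $m_{n+1}\ge m_n+m_{n-1}-C$, so $\sum1/m_n=O(1/K)$. Nonnegative matrices do not enlarge coordinatewise relative errors, and the claim follows.

Each step raises the sum of the two depths by at least $K-C$ and changes $s$ by $O(1)$. So $s$ changes by $O(L/K)$ when the two final depths are $O(L)$.

**(iii).** Write $s(\ell(z))=L\sigma$. The inverse branches preserve volume. In the variables $(v,\sigma)$, the ancestors in (ii) therefore bring to $z$ the density

$$h_L(v,\sigma)=L^{-2}\sum_{\tilde z}\varphi(\ell(\tilde z)/L).$$

Let $\varphi_K$ be the minimum of $\varphi$ over balls of radius $C/K$, so that $\int\varphi_K\to1$ as $K\to\infty$. By (ii), the term coded by $V$ is at least $\varphi_K((v_1u+v_2u')/L,\sigma)$, in the arrangement determined by $V$.

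Apply (10) to $\varphi_K((v_1+tv_2)u,\sigma)$, multiplied by a cut-off with compact support in $t>0$. For large $L$ the matrices which contribute are positive. Let the cut-off increase to $1$. We have $\int_0^\infty(v_1+tv_2)^{-2}dt=1/(v_1v_2)$, and the six arrangements cover each of the three quadrants twice. Hence

$$\liminf_{L\to\infty}h_L(v,\sigma)\ge\frac2{\pi^2v_1v_2}\int\varphi_K(\xi_Z,\sigma)\,d\xi_Z .$$

For fixed $v$, and $\sigma$ positive off $Z$, the point $z$ tends to a point $\hat z(v)$ of the open face $Z$. By Theorem 2 and part (i) of its proof, $\hat z(v)$ is attracted to a stable cycle and $p(z)\to p(\hat z(v))$.

Let $E$ be a set of values of $v$, with $v_1,v_2>K$, such that for large $L$ none of the corresponding points is a proper ancestor of another through the branches in $Z$. Then no starting point is counted twice. For continuous $q\ge0$, Fatou's lemma gives

$$\liminf_{L\to\infty}\mathbb E\,q(p(z^L))\ge\Big(\int\varphi_K\Big)\int_Eq(p(\hat z(v)))\,\frac{2\,dv}{\pi^2v_1v_2}. \tag{11}$$

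**(iv).** The two depths of any proper ancestor in (ii) differ by at least $K-C_0$, for some constant $C_0$. We may therefore take

$$E=\{v_1,v_2>K,\ |v_1-v_2|<K-C_0\}$$

in each of the three quadrants. Let $\nu_K$ be the image under $p\circ\hat z$ of the measure $2\,dv/(\pi^2v_1v_2)$ on $E$. Its mass is

$$\frac{12}{\pi^2}\int_K^\infty\log\Big(1+\frac{K-C_0}{r}\Big)\frac{dr}r\ \longrightarrow\ \frac{12}{\pi^2}\int_0^1\frac{\log(1+r)}r\,dr=1 .$$

By (11), any weak limit point $\nu$ of the laws of $p(z^L)$ dominates $(\int\varphi_K)\nu_K$, whose mass tends to $1$. Hence $\nu_K\to\nu$ in total variation. The limit point is thus unique. It depends only on the three eigenvalues, since a change of $C_0$ alters $\nu_K$ by $o(1)$.

Each $\nu_K$ is carried by $(p_*,\frac12]$. Given $p$ in this interval, take a point $z^\circ$ as in part (ii) of the proof of Theorem 3, with $D(z^\circ)$ very small. Let $E$ be a neighbourhood of its depths so small that $\sup D<\inf D\circ\psi$ over the corresponding points for large $L$. Then (11) shows that $\nu$ charges every neighbourhood of $p$. This proves (a).

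For (b), assume $i^*=2$ after reflection. By Lemma 2, the neighbourhood meets both $\Omega_3$ and $\Omega_1$. On the first intersection apply (a). On the second, $\Xi$ is almost surely irrational. Theorem 1(c) and a diagonal choice then give iterates of $z^L$ with exponent $T^\infty\Xi$. By part (iii) of the proof of Theorem 3, $p(z^L)>p_0$ for large $L$. ■

**Remark 3** Theorem 4 establishes a contrast between $d=3$ and $d=4$ of the kind observed in [12], for starting laws spread over many orders of magnitude. It does not concern a fixed starting law, and we do not identify $\nu$ with the empirical density proposed there.

The gasket also describes the starting points which gain most before the zigzag begins.

**Theorem 5** *Let a sequence of starting points have an irrational exponent $\xi$, and let $k\to\infty$ with $k=o(L)$. Then*

$$\frac1L\log\frac{f(x^{(0)})}{f(x^{(k)})}\longrightarrow\sum_{n\ge0}m(T^n\xi)\le\frac1{d-2}\sum_i\xi_i .$$

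*For $d=3$ equality always holds. For $d=4$ it holds if and only if $\xi\in G$.*

**Proof.** The ratio of successive values of $f$ is

$$r_n=1-\frac1{\big(\sum_i\lambda_iz_i^{(n)}\big)\big(\sum_iz_i^{(n)}/\lambda_i\big)}\asymp D_n .$$

By Theorem 1(c), $L^{-1}\log(1/r_n)\to m(T^n\xi)$ for each fixed $n$. Choose $k'\le k$ tending to infinity slowly. The first $k'$ steps then contribute the whole series, and $z^{(k')}$ has exponent $T^\infty\xi$.

This exponent has at least three zeros. By Lemma 1, the later steps with $D_n\le\delta_0$ contribute $o(L)$ to the logarithm. Each remaining step contributes $O(1)$, and there are $o(L)$ of them.

The series equals $\sum_i(\xi_i-(T^\infty\xi)_i)/(d-2)$, so equality means $T^\infty\xi=0$. This is automatic for $d=3$. For $d=4$, a nonzero limit with three zeros lies in some $H_j$, so $\xi\in\Omega_j$. Conversely, the limit is nonzero on each $\Omega_j$. ■
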